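# The Worth and Limits of Stationarity for Identifying the Drift Wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2026) propose to learn the identification wall of a frozen predictor, twice its mean absolute drift, from historical windows that share the same mean drift magnitude. We ask what this stationarity assumption identifies when windows are unlimited but each carries only $k$ labels. We take covariates uniform on $[0,1]^d$ and $\alpha$-Hölder drift with $0<\alpha\le1$, and we impose no margin condition. Without stationarity, the worst-case diameter of the identified set has the classical order $1/k$. With stationarity, we prove that it is $k^{-b}$ up to logarithmic factors, where $b=1+\alpha^2/(d(\alpha+d))$. Stationarity therefore gains a power of $k$, but no finite $k$ identifies the wall. The same exponent governs degree-$k$ rational approximation of the $L^1$ norm on the Hölder ball. With $K$ stationary windows and $\log K\ge k^{d/(\alpha+d)}$, the minimax risk is $\min(k,\log K)^{-b}$ up to powers of $\log k$.

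## 1 Introduction

The operator of a frozen predictor cannot tell from unlabeled data how far the conditional law has drifted. Wang et al. (2026) call this ambiguity the *wall* and propose to measure it on labeled history. The drift field may change from one window to the next. Their stationarity assumption (A1) fixes only its mean magnitude.

That assumption lets a measured wall be carried to a new window. It also constrains the history itself, as a small example shows. Suppose the drift is constant within each window. If its magnitude varies across windows, then $k$ labels per window reveal only $k$ moments, and the mean magnitude can remain undetermined to order $1/k$ however many windows are seen. If the magnitude is stationary, then the drift is $\pm\theta$ and the product of two residuals has mean $\theta^2$. Two labels per window identify the wall.

Real drift is a function of the covariates. *Does stationarity still identify the wall from finitely many labels per window, and if not, what is it worth?* For uniform covariates on $[0,1]^d$ and $\alpha$-Hölder drift with $\alpha\le1$, the answer is governed by the exponent
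$$
b=\frac{\alpha}{d}+\frac{d}{\alpha+d}=1+\frac{\alpha^2}{d(\alpha+d)}\in\Big(1,\frac32\Big].
$$

There are three contributions.

1. **What stationarity gains.** Stationarity lets the operator use ratios of estimable polynomials. We construct a ratio of degree $k$ that approximates the mean absolute drift to within $k^{-b}$, up to logarithms (Theorem 4.3).
2. **What it leaves undetermined.** There is an interval of walls, of the same length up to logarithms, all produced by exactly stationary histories with one common law of the data (Theorem 4.4).
3. **What the gain costs.** The identification limit is reached when $\log K$ is of order $k$, up to logarithms, and not earlier (Theorem 6.1).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives the identification results, Section 5 proves the main step of the lower bound, and Section 6 treats finitely many windows. Appendix A holds six auxiliary lemmas.

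## 2 Related Work

*Learning the Wall.* Wang et al. (2026) prove a root-$N$ rate above a margin threshold, under nuisance-rate conditions. Without a margin, they give conditional lower bounds for polynomially many windows. These follow the moment-matching method for non-smooth functionals (Lepski et al., 1999; Cai and Low, 2011; Han et al., 2020). They do not consider unlimited history. Our lower bound needs no affinity estimate, because the competing laws coincide.

*Populations of Parameters.* The $1/k$ barrier for mixtures of $k$ Bernoulli trials is known (Tian et al., 2017; Vinayak et al., 2019). Lin et al. (2026) give the full rate for piecewise polynomial functionals, including a kink, and Lee and Kennedy (2026) treat smooth mixing densities. Li and Yang (2026) study identification of the Bayes rule for random calibration maps. Chernozhukov et al. (2013) study how identified sets shrink with panel length. To our knowledge, none of this work treats latent functions constrained to a level set of the target functional.

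*Rational Approximation and Threshold Degree.* Newman (1964) showed that rational functions approximate $|x|$ at a root-exponential rate. Beigel et al. (1995) combined such approximants by clearing denominators. Doing so cell by cell here gives only about $k^{-\alpha/d}$, which does not beat $1/k$. Our approximant uses interpolation with prescribed poles (Walsh, 1935), with poles that adapt to the function, as in the rational approximation of convex functions (Popov, 1977).

Our lower bound is a threshold-degree statement. It uses the symmetrization of Minsky and Papert (1969). It also uses the principle that a polynomial can have high degree in only a few blocks, familiar from Sherstov (2013, 2018) and Bouland et al. (2017). Lemma A.1 is a case of the quadrature theorem of Kane (2015); see also Gilboa and Peled (2017). Approximation with the weight $e^{-|x|}$, used in Lemma A.6, goes back to Freud et al. (1978).

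## 3 Setting and Conventions

*Windows and Anchors.* Fix $d\ge1$, $0<\alpha\le1$, and a known frozen mean $\eta_0:[0,1]^d\to[\frac14,\frac34]$. The drift class and the mean absolute drift are
$$
\mathcal G=\{g:\ |g|\le\tfrac14,\ |g(x)-g(x')|\le\|x-x'\|_\infty^\alpha\},\qquad F(g)=\int_{[0,1]^d}|g|.
$$
A *history* is a Borel law $\pi$ on $\mathcal G$. Each window independently draws $g\sim\pi$ and reveals $k$ anchors. Given $g$, the anchors are i.i.d., with $X$ uniform and $Y\mid X\sim\mathrm{Bern}(\eta_0(X)+g(X))$. The target is $\theta(\pi)=\mathbb E_\pi F(g)$, and the wall is $2\theta(\pi)$.

*Stationarity.* A history is *stationary* if $F(g)=\theta(\pi)$ almost surely. This is assumption (A1) of Wang et al. when their novelty index is independent of the embedded covariate. Their response curve is then constant, so their shape assumption (A4) holds too. For an informative index common to all windows, (A1) makes a weighted integral $\int w|g|$ stationary. Theorem 4.3 allows such bounded weights.

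*Observables.* Two histories are *$k$-equivalent* if they give the same law to the anchors of a window. By expanding the likelihood, this holds exactly when the moments $\mathbb E[g(x_1)\cdots g(x_j)]$ agree for all $j\le k$ and all points. Equivalent histories thus agree on every polynomial of degree at most $k$ in continuous linear functionals of $g$.

*Notation.* We write $L=\log k$ and assume throughout that $k$ is sufficiently large. Constants $c,C$ depend only on $(\alpha,d)$. The Chebyshev polynomials are $T_N$.

*Classical Tools.* We use the following facts (DeVore and Lorentz, 1993).

- **(P1)** A 1-Lipschitz function on an interval of length at most 4 is within $C/D$ of a polynomial of degree less than $D$.
- **(P2)** The best error $E_k$ of degree-$k$ approximation to $|x|$ on $[-1,1]$ satisfies $E_k\asymp1/k$. By duality, two probability measures on $[-1,1]$ share $k$ moments while their means of $|x|$ differ by $2E_k$.
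- **(P3)** If $\deg p\le N$, then $|p(x)|\le(2|x|)^N\max_{[-1,1]}|p|$ for $|x|\ge1$. By Newton's formula, also $|p(x)|\le(C(1+|x|))^N\max_{j=0,\dots,N}|p(j)|$.
- **(P4)** A trigonometric polynomial of degree $N$ satisfies $\|T'\|_1\le N\|T\|_1$ and $\|T'\|_\infty\le CN^2\|T\|_1$. An algebraic one satisfies $\|p'\|_\infty\le CN^4\|p\|_1$ on $[-1,1]$.

## 4 The Identified Set: What Unlimited History Determines

### 4.1 Two Diameters

Let $\Delta_k^{\rm all}$ be the supremum of $|\theta(\pi)-\theta(\pi')|$ over $k$-equivalent histories. Let $\Delta_k^{\rm stat}$ be the same supremum over stationary histories. The first diameter follows from the classical moment argument.

**Proposition 4.1 (Baseline).** $\Delta_k^{\rm all}=E_k/2\asymp1/k$.

*Proof.* Let $p$ be the best degree-$k$ approximation to $|x|$ on $[-\frac14,\frac14]$. Equivalent histories agree on $\int p(g(x))\,dx$, which is within $E_k/4$ of $F(g)$. Constant drifts drawn from the rescaled measures of (P2) attain the bound. ∎

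**Theorem 4.2 (The worth of stationarity).** In the setting of Section 3,
$$
c\,k^{-b}L^{-101}\le\Delta_k^{\rm stat}\le C\,k^{-b}L^{6}.
$$
The same bounds hold for $\inf\sup_{\mathcal G}|F-P/Q|$. Here the infimum is over polynomials $P,Q$ of degree at most $k$ in finitely many continuous linear functionals of $g$, with $Q>0$ on $\mathcal G$.

*Proof.* Suppose $|P-FQ|\le\epsilon Q$ on $\mathcal G$. For stationary $\pi$ we have $\mathbb E_\pi[FQ]=\theta(\pi)\mathbb E_\pi Q$, so
$$
\Big|\frac{\mathbb E_\pi P}{\mathbb E_\pi Q}-\theta(\pi)\Big|\le\epsilon.\tag{4.1}
$$
Equivalent histories have the same ratio, so $\Delta_k^{\rm stat}\le2\epsilon$. Theorem 4.3 bounds the best $\epsilon$ from above, and Theorem 4.4 bounds $\Delta_k^{\rm stat}$ from below. ∎

For Lipschitz drift on an interval, the exponent improves from $1$ to $3/2$.

### 4.2 The Gain: Shared Poles

A denominator of degree $k$ can give about one pole to each of about $k$ small cubes. One pole resolves little. However, the kink of $|\cdot|$ matters only when many cubes have drift near zero, and nearby cubes can then use one another's poles.

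**Theorem 4.3 (Rational approximant).** Let $0\le w\le1$ be measurable. There are polynomials $P,Q$ of degree at most $k$, in the averages of $g$ over a grid of at most $k^C$ cubes, such that on $\mathcal G$
$$
k^{-k}\le Q\le2^k,\qquad\Big|\frac PQ-\int w|g|\Big|\le Ck^{-b}L^6.
$$

*Proof. Step 1: grids.* Put $k_0=c_0k/L^3$ with $c_0$ small. Let $M$ and $s$ be the largest $d$th powers not exceeding $k_0^{\alpha/(\alpha+d)}$ and $k_0^{d/(\alpha+d)}$. Split the domain into $M$ coarse cubes $U$, and each of these into $s$ fine cubes $c$. The oscillation of $g$ is at most $B=M^{-\alpha/d}$ on a coarse cube and at most $A=(Ms)^{-\alpha/d}$ on a fine cube. Also
$$
Ms\le k_0,\qquad sB/A\le k_0,\qquad A/s\asymp k_0^{-b}.
$$

Let $v_c$ be the average of $g$ on $c$. Refine the grid until the oscillation is at most $k^{-2}$, and let $v=v(x)$ be the average on the refined cube containing $x$. It suffices to approximate $\int w|v|$. With $\zeta=v-iy$, direct integration gives
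$$
|v|=\frac2\pi\Big[1+v\arctan v-\int_0^1y\,\mathrm{Im}\frac1\zeta\,dy\Big].\tag{4.2}
$$

*Step 2: the approximant.* Fix $x\in U$. For $c\subset U$ and $a\in\{A,2A,4A,\dots\}\cap(0,1]$, put $u_c=v_c-v\in[-B,B]$ and
$$
\Theta_{c,a}=\frac{v_c+ia}{v_c-ia}\cdot\frac{u_c+i(y-a)}{u_c+i(y+a)}=1-\frac{2ia\,\zeta}{v_c-ia}\cdot\frac1{u_c+i(y+a)}.
$$
Then
$$
|\Theta_{c,a}|^2=\frac{u_c^2+(y-a)^2}{u_c^2+(y+a)^2}\le1.\tag{4.3}
$$
Define $\tilde\Theta_{c,a}$ from the second expression by replacing $1/(u_c+i(y+a))$ with the polynomial
$$
\frac{1-T_N(u_c/B)/T_N(-i(y+a)/B)}{u_c+i(y+a)}.
$$
For even $N$ we have $|T_N(it)|\ge\frac12(1+|t|)^N$. Hence some $N\le CLB/A$ gives $|\tilde\Theta_{c,a}-\Theta_{c,a}|\le k^{-5}$. Put
$$
q=\lceil10L\rceil,\qquad\Pi=\prod_{c,a}\tilde\Theta_{c,a}^{\,q},\qquad Q_U=\prod_{c,a}(v_c^2+a^2)^q.
$$
Each $1-\tilde\Theta_{c,a}$ is divisible by $\zeta$. Therefore $Q_U(1-\Pi)/\zeta$ is a polynomial in $v$ and $(v_c)$ of degree at most $Cs(B/A)L^3$, with coefficients continuous in $y$.

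Let $H(x)$ be the right side of (4.2) with two replacements: $1/\zeta$ becomes $(1-\Pi)/\zeta$, and $v\arctan v$ becomes its Taylor polynomial of degree $q$. Then $\int wH=P/Q$ with $Q=\prod_UQ_U$. Both degrees are at most $Ck_0L^3\le k$. The bounds on $Q$ follow from $1/k\le a\le1$.

*Step 3: the error.* The product $\Pi$ has at most $k$ factors, so
$$
\big|H(x)-|v|\big|\le\int_0^1\frac y{|\zeta|}\prod_{c,a}|\Theta_{c,a}|^q\,dy+Ck^{-3}.
$$
For $y\ge A$, use the fine cube containing $x$ and the scale with $a\le y<2a$. Then (4.3) is at most $\frac12$, and the product is at most $k^{-3}$.

For $y<A$, let $n_j$ count the fine cubes of $U$ with $v_c\in[jA,(j+1)A)$, and suppose that $x$ lies in one of them. All $n_j$ of these cubes have $|u_c|\le2A$, and hence $|\Theta_{c,A}|^2\le1-y/(2A)$. Moreover $y/|\zeta|\le4/(1+|j|)$. Thus
$$
\big|H(x)-|v|\big|\le\frac4{1+|j|}\int_0^\infty e^{-n_jy/(4A)}dy+Ck^{-3}=\frac{16A}{(1+|j|)\,n_j}+Ck^{-3}.
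$$
These points occupy a fraction $n_j/s$ of $U$, so $n_j$ cancels on integration. Summing over $|j|\le1+1/A$ bounds the mean error by $CLA/s\le Ck^{-b}L^{3b+1}$. Finally, $3b+1\le6$. ∎

### 4.3 The Limit: An Interval of Indistinguishable Walls

**Theorem 4.4 (Non-identification).** There is an interval $I\subset[0,k^{-\alpha/d}]$ of length at least $ck^{-b}L^{-101}$, and there are mutually $k$-equivalent stationary histories $(\pi_\theta)_{\theta\in I}$ with $\theta(\pi_\theta)=\theta$.

The main work is an approximate version, proved in Section 5.

**Proposition 4.5 (Two bands).** There are $\theta_0$, a number $e\ge ck^{-b}L^{-101}$, and $k$-equivalent histories $\pi_\pm$ such that, $\pi_\pm$-almost surely,
$$
|F(g)-(\theta_0\pm e)|\le e/2\qquad\text{and}\qquad F(g)\le k^{-\alpha/d}.
$$
Their fields vanish on the boundary of $[0,1]^d$ and have Hölder constant at most $\frac12$.

*Proof of Theorem 4.4.* Let $r=(3/4)^{1/(\alpha+d)}$. Place cubes of side $r_j=(1-r)r^j$, $j\ge0$, along the diagonal. A field $g_j$, shrunk into cube $j$ and multiplied by $r_j^\alpha$, contributes $w_jF(g_j)$ to $F$. Here $w_j=r_j^{\alpha+d}$, so $w_{j+1}=\frac34w_j$ and $\sum_jw_j\le1$. For fields as in Proposition 4.5, the sum of these copies lies in $\mathcal G$.

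Let $\theta=\theta_0\sum_jw_j+x_0$ with $|x_0|\le2ew_0$. Recursively, draw $g_j$ from $\pi_+$ if $x_j\ge0$ and from $\pi_-$ otherwise, and set
$$
x_{j+1}=x_j-w_j(F(g_j)-\theta_0).
$$
If $|x_j|\le2ew_j$, then $|x_{j+1}|\le\frac32ew_j=2ew_{j+1}$. Hence $x_j\to0$, and the resulting field has $F=\theta$ almost surely.

A moment of order at most $k$ involves finitely many cubes. Given the earlier stages, the factor from the last of these has the same expectation under either sign. Iterating shows that the moment does not depend on $\theta$. The interval has length $4ew_0$. ∎

## 5 The Obstruction: No Polynomial Separates Nearby Walls

*Proof idea.* If Proposition 4.5 fails, a polynomial $R$ of degree $k$ separates two nearby bands of $F$. We maximize $|R|e^{-W}$ for a suitable penalty $W$. The degree bound forces the maximizing field to have the moments of a nearly zero field on most coarse cubes. Maximality then limits the growth of $R$ when those cubes are shifted. Under that growth limit, $R$ cannot separate the bands.

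### 5.1 The Fields

Choose $d$th powers $M$ and $n$, and an integer $J$, such that
$$
M\asymp k^{\alpha/(\alpha+d)},\qquad\Lambda=k/M,\qquad\varepsilon=L^{-9},\qquad s=2^J\asymp L^{28}\Lambda,\qquad n\asymp s/\varepsilon.
$$
Take $n$ large enough for Lemma A.1 with $\epsilon=\varepsilon/2$. Note that $J\asymp L$ and $s\le k$. Put
$$
\lambda=L^{13}\Lambda,\qquad\kappa=L^{15}\Lambda,\qquad A=L^{-38}(Mn)^{-\alpha/d}.
$$

*Coarse cubes.* A *trapezoid* on a cube vanishes outside it, equals 1 on the concentric subcube of relative volume $1-\varepsilon$, and is linear in the sup-distance in between. Split $[0,\frac12]^d$ into $M$ cubes $U$ with trapezoids $\psi_U$. Split the plateau of each into $n$ cubes with trapezoids $\phi_{U,c}$. On $U$, set
$$
g=A\Big[z_U\psi_U+\sum_{c=1}^n(v_{U,c}-z_U)\phi_{U,c}\Big],\qquad|v_{U,c}-z_U|\le1.
$$
Then $\int_U|g|=A|U|f(z_U,v_U)$, where
$$
f(z,v)=\frac1n\sum_c\mathbb E|a_1z+a_2v_c|\tag{5.1}
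$$
for fixed random weights $a_1,a_2\ge0$ with $a_1+a_2\le1$ and $\Pr(a_2=1)\ge1-2\varepsilon$.

*Shifting* $U$ by $\tau$ means adding $\tau$ to $z_U$ and to every $v_{U,c}$. This changes $f$ by at most $|\tau|$.

*Counters.* Split $[\frac12,1]^d$ into $Mn$ cubes, each carrying a pyramid of height $A'u$ with $|u|\le1$. For each $0\le i<J$, reserve $2N_i$ patches of these cubes, where $N_i=\lceil L^2k/2^i\rceil$. A patch of type $i$ holds one of the two lists of Lemma A.2 for $D=2^i$. This uses $O(L^3k)\le Mn$ cubes, and the others have height zero.

Choose $A'\asymp An/\Lambda$ so that switching one list changes $F$ by $A|U|/\Lambda$. If $N_i+y_i$ patches of type $i$ hold the larger list, then
$$
F=F_0+A|U|\Big[\sum_Uf(z_U,v_U)+\frac1\Lambda\sum_{i<J}y_i\Big],\qquad0\le F_0\le A'.\tag{5.2}
$$

Call the heights *admissible* if, in addition, every $|z_U|\le2M$. We have $n^{\alpha/d}\ge\Lambda^{\alpha/d}\asymp M$ and $A'\asymp L^{-1}(Mn)^{-\alpha/d}$. So admissible fields have sup-norm and Hölder constant $O(1/L)$.

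### 5.2 Representations

For signed measures, $\equiv$ denotes equality on polynomials of degree less than $s$. Let $\omega_t$ be the arcsine law on $[t-1,t+1]$. Let $0\le\chi\le1$ be smooth, equal to 1 on $[-\frac18,\frac18]$, and supported in $[-\frac14,\frac14]$. Identifying densities with measures, define
$$
\rho_i(u)=\frac{2^i}{1+4^iu^2},\qquad\|\beta\|_{(i)}=\|\beta/\rho_i\|_\infty,\qquad\nu=(1-2\varepsilon)\delta_0+\frac\varepsilon J\sum_{i<J}\frac{\chi\rho_i}{\int\chi\rho_i}.
$$
We have $\int\rho_i=\pi$ and $|\rho_i'|\le2^i\rho_i$.

A *representation* of $(z,v)$ is a tuple $(\xi,t,\beta_0,\dots,\beta_{J-1})$ with $z=\xi+t$, $|t|\le\frac14$, and
$$
\frac1n\sum_c\delta_{v_c-\xi}\equiv\nu+\varepsilon\omega_t+\sum_{i<J}\beta_i.\tag{5.3}
$$
Each $\beta_i$ must be bounded, supported in $[t-1,t+1]$, and orthogonal to polynomials of degree less than $2^i$.

Put $\varepsilon_1=\varepsilon/(\pi J)\asymp L^{-10}$. A representation is *tame* if $\|\beta_i\|_{(i)}\le\varepsilon_1$ for all $i$. It is *flat* if it is tame and $\xi=0$. The bounds $\|\beta_i\|_{(i)}\le\varepsilon_1$ imply
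$$
\nu+\varepsilon\omega_t+\sum_i\beta_i\ \ge\ (1-2\varepsilon)\delta_0+\frac\varepsilon2\omega_t.\tag{5.4}
$$
Indeed, the density of $\nu$ dominates $\varepsilon_1\sum_i\rho_i$ on $[-\frac18,\frac18]$. Elsewhere $\sum_i\rho_i\le128$, while $\omega_t$ has density at least $1/\pi$ on its support.

Apply (P1) to $u\mapsto|u+\tau|-|u|$ and use (5.1), (5.3) and (5.4). Shifting a flat cube by $\tau$ then increases $f$ by
$$
|\tau|+O(\varepsilon|\tau|+1/s).\tag{5.5}
$$

By Lemma A.1, choose $v^\circ\in[-1,1]^n$ whose empirical measure is $\equiv\nu+\varepsilon\omega_0$.

A *state* consists of heights $(z_U,v_U)$ with $|v_{U,c}-z_U|\le1$, a representation for each $U$, and integers $y_0,\dots,y_{J-1}$. No bound is imposed on $z_U$ or $y_i$. The *reference state* has $z_U=0$, $v_U=v^\circ$, zero representations and zero counters. Let $F^\circ$ be its value of $F$.

For any state, define the real number $y_J$ by
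$$
\sum_Uf(z_U,v_U)+\frac1\Lambda\sum_{i\le J}y_i=Mf(0,v^\circ).
$$
Then (5.2) reads $F=F^\circ-A|U|y_J/\Lambda$.

### 5.3 The Bands

Take $\mu_\pm$, $\Gamma\ge cL^{-2}$ and the shells $X_\pm\subset\mathbb R^m$ from Lemma A.6, with $m=\lceil M/2\rceil$. Put $\sigma=\varepsilon/(2\kappa)$ and $u_*=A|U|\sigma m$. Let $S_\pm$ be the compact sets of admissible heights with
$$
|F-F^\circ-u_*\mu_\pm|\le u_*\Gamma/4.
$$
These are bands of the form required in Proposition 4.5, with
$$
e=u_*\Gamma/2\ge cAL^{-26}/\Lambda\ge ck^{-b}L^{-101}.
$$
On them, $F\le A'+CA\le k^{-\alpha/d}$.

**Lemma 5.1 (Reaching the bands).** Suppose a state has $m$ flat cubes, all $|z_U|\le M$, $|y_i|\le N_i$ for $i<J$, and $|y_J|\le CLk/s$. If $x\in X_\pm$, then shifting these cubes by $\sigma x_1,\dots,\sigma x_m$ gives a point of $S_\pm$.

*Proof.* The shifted heights are admissible, since $\sigma\|x\|_1\le M$. By (5.5),
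$$
\frac{F-F^\circ}{u_*}=\frac{\|x\|_1}m+O\Big(\varepsilon+\frac L{s\sigma}\Big).
$$
Since $s\sigma\asymp L^4$, the error is $O(L^{-3})=o(\Gamma)$. ∎

The lemma applies to the reference state, so each band contains a state.

### 5.4 Proof of Proposition 4.5

The field is linear in its heights. It therefore suffices to find probability measures on $S_+$ and $S_-$ with equal moments up to degree $k$. Suppose there are none. Separating the two compact convex hulls in moment space gives a polynomial of degree at most $k$ that is positive on $S_+$ and negative on $S_-$.

Average this polynomial over permutations of the entries of each $v_U$, of the entries of each patch, and of the patches of each type. These permutations preserve the bands. A symmetric polynomial of degree less than $2^i$ cannot distinguish the two lists of type $i$, and a symmetric polynomial in bits is a polynomial of no larger degree in their sum.

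We obtain a polynomial $R(z,v,y_0,\dots,y_{J-1})$ with the same signs on the bands. It is symmetric in each $v_U$, and it has degree at most $k$ *when $y_i$ is given weight $2^i$*. Define the penalty of a state by
$$
W=\sum_U\Big[\kappa|\xi_U|+\lambda|t_U|+\lambda\sum_{i<J}2^{-i}\|\beta_{U,i}\|_{(i)}\Big]+\sum_{i\le J}(i+1)|y_i|.
$$

*Step 1: a maximizer with $W\le CkL$.* Consider the heights and counters with
$$
|z_U|\le k^{-10},\qquad|v_{U,c}-(1-2k^{-10})v_c^\circ|\le k^{-10},\qquad y_i\in\{0,\dots,\lfloor k/2^i\rfloor\}.
$$
Represent them with $\xi=z$, $t=0$, and $\beta_i=0$ for $i\ge1$. By (P4), the discrepancy in (5.3) on a polynomial $p$ is at most $Ck^{-6}\int_{-1}^1|p|$. Hahn–Banach supplies $\beta_0$ with $\|\beta_0\|_{(0)}\le Ck^{-6}$. These states have $W\le CkL$.

Let $R^\circ$ be the maximum of $|R|$ over them. The heights and counters of any state are at most $W+2$ in modulus. Apply (P3) along a line in the heights, and then in each counter. This gives
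$$
|R|\le\big(k(W+2)\big)^{Ck}R^\circ.\tag{5.6}
$$

The sublevel sets of $W$ are compact when the $\beta$'s carry the weak-$*$ topology. By (5.6), $|R|e^{-W}$ attains its maximum, which is positive. Fix a maximizing state, with values $R^*$ and $W^*$. Since $R^\circ e^{-CkL}\le|R^*|e^{-W^*}$, inequality (5.6) yields $W^*\le CkL$.

At the maximizer, therefore, all $|z_U|\le M$ and all $\|\beta_{U,i}\|_{(i)}\le k^2$. Only $O(ML^{-12})$ cubes have $|t_U|>\frac18$.

*Step 2: the counters are small.* We claim that
$$
|y_i|\le CLk/2^i\qquad(0\le i\le J).\tag{5.7}
$$
Step 1 gives the case $i=0$. For $i\ge1$, replace $(y_{i-1},y_i)$ by $(y_{i-1}+j,y_i-j)$ with $j\in\mathbb Z$. This respects the definition of $y_J$. Along this line, $R$ is a polynomial in $j$ of degree at most $N=\lfloor k/2^{i-1}\rfloor$.

There are $N+1$ consecutive integers $j$ with $y_i-j\in[0,N+1)$. At each of them, $W\le W^*-|y_i|+(2i+1)(N+1)$. Maximality and (P3) give
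$$
1\le k^{CN}\exp\big(-|y_i|+(2i+1)(N+1)\big),
$$
which proves (5.7).

*Step 3: most cubes are tame.* Let $\mathcal U_i$ contain the cubes for which $i$ is the least index with $\|\beta_i\|_{(i)}>\varepsilon_1$. For such a cube, put
$$
G=\sum_{j\ge i}2^{-j}\|\beta_j\|_{(j)}\ge2^{-i}\varepsilon_1.
$$
For $\zeta\in[0,k^{-3}]$, multiply every $\beta_j$ with $j\ge i$ by $\zeta$. Then (5.4) holds. Lemma A.1 provides heights $v_U(\zeta)$ having this new representation, with the same $z$, $\xi$ and $t$. Set $v_U(1)=v_U$. The power sums of $v_U(\zeta)$ of order less than $s$ are affine in $\zeta$, and those of order less than $2^i$ are constant.

We next bound the change in $f$. By (5.1), $f$ is the empirical mean of a 1-Lipschitz function of $v_c-\xi$. Let $p_D$ be its approximant from (P1) on $[t-1,t+1]$. Orthogonality gives
$$
|f(z,v_U(\zeta))-f(z,v_U)|\le\frac Cs+\sum_{j\ge i}\Big|\int(p_s-p_{2^j})\beta_j\Big|\le\frac Cs+CG\le\frac{CG}{\varepsilon_1}.
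$$
The term $(J+1)|y_J|$ of $W$ thus grows by at most $CL^{11}\Lambda G$. The cube's own term falls by $(1-\zeta)\lambda G$. Each replaced cube therefore lowers $W$ by at least $\lambda G/2\ge cL^3\Lambda2^{-i}$.

Apply Lemma A.3 to $\mathcal U_i$ with $D=2^i$. By maximality,
$$
1\le k^{Ck/2^i}\exp\big(-(|\mathcal U_i|-k/s)\,cL^3\Lambda2^{-i}\big).
$$
Hence $|\mathcal U_i|\le CM/L^2$. Summing over $i$, all but $O(M/L)$ cubes are tame and have $|t|\le\frac18$.

*Step 4: these cubes are flat.* Suppose one of them has $\xi\ne0$. Take a small $\tau$ with the sign of $\xi$, and replace $(\xi,t)$ by $(\xi-\tau,t+\tau)$. With $\gamma_i$ from Lemma A.4, the functions
$$
\beta_i'=\beta_i(\cdot-\tau)+\gamma_i
$$
represent the same heights, and $\|\beta_i'\|_{(i)}\le\|\beta_i\|_{(i)}+C2^i|\tau|$. The value of $R$ is unchanged, while $W$ changes by at most $(-\kappa+C\lambda J)|\tau|<0$. This contradicts maximality.

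*Step 5: the contradiction.* By Steps 1–4, the maximizer satisfies the hypotheses of Lemma 5.1. Let $q(x)$ be the value of $R/|R^*|$ after $m$ flat cubes are shifted by $\sigma x$. Then $|q(0)|=1$, and $\pm q>0$ on $X_\pm$.

For any $x\in\mathbb R^m$, absorb the shifts into the variables $\xi_U$. The penalty grows by at most
$$
(\kappa+(J+1)\Lambda)\,\sigma\|x\|_1\le\varepsilon\|x\|_1.
$$
Maximality gives $|q(x)|\le e^{\varepsilon\|x\|_1}$. Lemma A.6 says that no such polynomial exists. ∎

## 6 Beyond Identification: The Price of Windows

Let $\mathcal R_{k,K}=\inf_{\hat\theta}\sup_\pi\mathbb E|\hat\theta-\theta(\pi)|$ be the minimax risk from $K$ windows, with the supremum over stationary histories.

**Theorem 6.1 (Finite history).** In the setting of Section 3, suppose $\log K\ge k^{d/(\alpha+d)}$, and put $\ell=\min(k,\log K)$. Then
$$
c\,\ell^{-b}L^{-101}\le\mathcal R_{k,K}\le C\,\ell^{-b}L^{8}.
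$$

*Proof. Upper bound.* Take $P,Q$ from Theorem 4.3, with $w=1$ and some degree $m\le k$ in place of $k$. They are polynomials in at most $m^C$ grid averages and are bounded by $2^m$ on $\mathcal G$. Disjoint bumps show that the attainable averages contain a cube of side $m^{-C}$ about zero. Expanding in Chebyshev polynomials on that cube bounds the sums of their absolute coefficients by $m^{Cm}$.

One anchor estimates the average on a grid cube $c$ without bias, by $(Y-\eta_0(X))\mathbf 1_c(X)/|c|$. Products over distinct anchors then give unbiased estimates of $P(g)$ and $Q(g)$, bounded by $m^{Cm}$. Average each over the windows, take the ratio, and clip it to $[0,\frac14]$.

Since $\mathbb E_\pi Q\ge m^{-m}$, Chebyshev's inequality and (4.1) bound the risk by $Cm^{-b}L^6$ whenever $K\ge m^{C'm}$. Take $m=\min(k,\lfloor\log K/(C'L)\rfloor)$.

*Lower bound.* Let $m=\min(k,\lceil9\log K\rceil)$, and take the two extreme histories of Theorem 4.4 at degree $m$. If $m=k$, their anchor laws coincide.

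Otherwise, the likelihood ratio of a window against $g=0$ is
$$
\prod_{i\le k}(1+g(X_i)Z_i),\qquad Z=\frac{Y-\eta_0(X)}{\eta_0(X)(1-\eta_0(X))}.
$$
The terms of its expansion are orthogonal. Those of order at most $m$ have the same average under both histories. We have $\mathbb E[Z^2\mid X]\le6$, $\|g\|_2^2\le m^{-\alpha/d}/4$ and $m^{1+\alpha/d}\ge9k$. So the remaining terms have squared norm at most
$$
\sum_{j>m}\binom kj\big(\tfrac32m^{-\alpha/d}\big)^j\le2^{-m}.
$$
The two laws of all $K$ windows are within total variation $K2^{-m/2}\le\frac12$. Le Cam's two-point inequality completes the proof. ∎

## 7 Conclusion

For Hölder drift with $\alpha\le1$, stationarity of the mean drift magnitude reduces the worst-case identified set from order $1/k$ to $k^{-b}$, up to logarithms. The gain in the exponent is less than $(\alpha/d)^2$, so it is small for rough drift in high dimension. Realizing it in full takes a number of windows that is exponential in $k$, up to logarithmic factors in the exponent. The ratio estimator shows what history determines and is not meant as a practical procedure.

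The results have four limits. The logarithmic powers are not optimized. Smoothness $\alpha>1$ and histories with $\log K<k^{d/(\alpha+d)}$ are not treated. The lower bound uses a novelty index independent of the embedding, and an informative index may identify more. Finally, the lower-bound fields are not required to satisfy a margin or transversality condition.

## Appendix A: Auxiliary Lemmas

**Lemma A.1 (Equal-weight quadrature; Kane, 2015).** Let $\omega$ be the arcsine law on an interval, and let $\mu\ge\epsilon\omega$ be a probability measure on that interval. For every $n\ge Cs/\epsilon$, there are $n$ points of the interval whose empirical measure shares its first $s$ moments with $\mu$.

*Proof.* After an affine change, substitute $u=\cos\vartheta$, so that $\omega$ is uniform on $[0,\pi]$. Let $\mathcal H$ be the set of mean-zero cosine polynomials $h$ of degree at most $2s$ with $|h|\le\epsilon/2$.

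Since $\mu+h\omega\ge\epsilon\omega/2$, its quantiles at the levels $(j-\frac12)/n$ depend continuously on $h$. Let $e_h$ be $\mu+h\omega$ minus the empirical measure of these quantiles. It has mass zero, and its distribution function is bounded by $1/n$.

Let $\mathcal Th$ be the de la Vallée Poussin mean of $e_h$ that preserves cosine coefficients up to order $s$. The kernel has bounded $L^1$ norm, so integration by parts and (P4) give $|\mathcal Th|\le Cs/n\le\epsilon/2$. By Brouwer's theorem, $\mathcal Th=h$ for some $h\in\mathcal H$. Then $e_h-h\omega$, which is $\mu$ minus the empirical measure, annihilates all cosine polynomials of degree at most $s$. ∎

**Lemma A.2 (Two lists).** For each $D\ge1$, there are two lists in $[-1,1]$, of equal length at most $CD$, whose power sums agree up to order $D$ and whose sums of absolute values differ by exactly 1.

*Proof.* Average each measure of (P2) with the arcsine law. Apply Lemma A.1 with degree $C_1D$ and $C_2D$ points. By (P1), for large $C_1$ the empirical means of $|u|$ still differ by at least $c/D$. For large $C_2$ the sums differ by at least 1. Scale both lists down to obtain equality. ∎

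**Lemma A.3 (Extrapolation with few exceptions).** Let $D\le s\le k$, with $D$ and $s$ powers of two. Let $R$ have degree at most $k$ and be symmetric in each of at most $k$ blocks $v_U$. Put $I=[0,k^{-3}]$. For $\zeta\in I\cup\{1\}$, let $v_U(\zeta)$ have power sums that are affine in $\zeta$ below order $s$ and constant below order $D$. Then there are $\zeta_U\in I\cup\{1\}$, at most $k/s$ of them equal to 1, such that
$$
|R((v_U(1))_U)|\le k^{Ck/D}\,|R((v_U(\zeta_U))_U)|.
$$

*Proof.* Put $r=s/D$. Take the nodes $\zeta_0=1$ and $\zeta_j=jk^{-3}/r$ for $1\le j\le r$, with Lagrange basis $l_j$. Define signed measures
$$
m_U(\zeta)=\sum_jl_j(\zeta)\,\delta_{v_U(\zeta_j)}.
$$
For $\zeta\in I$, their total variation is at most $k^{Cr}$.

Let $Q$ be symmetric in one block. If $\deg Q<s$, then $Q$ is a polynomial in the power sums of order less than $s$. So $Q(v_U(\zeta))$ is a polynomial in $\zeta$ of degree at most $\deg Q/D$, and it equals $\int Q\,dm_U(\zeta)$. If $\deg Q\ge s$, this integral has degree at most $r\le\deg Q/D$.

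The polynomial $R$ is a sum of products $\prod_UQ_U$ with $\sum_U\deg Q_U\le k$. Hence
$$
\varphi(\zeta)=\int R\,d\bigotimes_Um_U(\zeta)
$$
has degree at most $k/D$, and $\varphi(1)=R((v_U(1))_U)$. By (P3), some $\zeta\in I$ satisfies $|\varphi(1)|\le k^{Ck/D}|\varphi(\zeta)|$.

Write $m_U(\zeta)=\delta_{v_U(\zeta)}+e_U$. Each $e_U$ annihilates symmetric polynomials of degree less than $s$. On expanding the product, terms with more than $k/s$ factors $e_U$ therefore vanish. The remaining terms are values of $R$ at points of the stated form. Their absolute coefficients sum to at most $((k+1)k^{Cr})^{k/s}\le k^{C'k/D}$. ∎

**Lemma A.4 (Translating the reference measure).** Use the notation of Section 5.2, and let $|\tau|\le1/(8s)$. Then $\nu(\cdot-\tau)-\nu\equiv\sum_{i<J}\gamma_i$, where each $\gamma_i$ is supported in $[-\frac12,\frac12]$, is orthogonal to polynomials of degree less than $2^i$, and satisfies $\|\gamma_i\|_{(i)}\le C2^i|\tau|$.

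*Proof.* Fix $i\le J$ and a polynomial $p$ of degree less than $2^i$. Let $N=2^{i+1}+1$ and $\Phi(w)=(T_N(w)/(Nw))^2$. This is an even polynomial with $\Phi(0)=1$ and $\Phi\le2^{1-i}\rho_i$ on $[-1,1]$. Apply (P4) to
$$
p(u+\tfrac18\sin\vartheta)\,\Phi(\tfrac18\sin\vartheta)\cos\vartheta
$$
at $\vartheta=0$. For $|u|\le\frac38$, this gives
$$
|p'(u)|\le C2^i\int_{-1/2}^{1/2}|p(w)|\,\rho_i(w-u)\,dw.\tag{A.1}
$$

We deduce that, for $|\tau|\le1/(8s)$,
$$
\Big|\int p'(u+\tau)\,d\nu(u)\Big|\le C2^i\int_{-1/2}^{1/2}|p|\rho_i.\tag{A.2}
$$
Translation by $\tau$ changes $\rho_i$ by a bounded factor, and $\int\chi\rho_j\ge c$. For the atom of $\nu$, use (A.1). For its components with $j\ge i$, use (A.1) and the convolution bound $\rho_j*\rho_i\le2\pi\rho_i$. For $j<i$, integrate by parts and use $|(\chi\rho_j)'|\le C2^j\rho_j\le C2^i\rho_i$.

Integrate (A.2) over the translation. By Hahn–Banach, there is a function $h_i$ on $[-\frac12,\frac12]$, with $|h_i|\le C2^i|\tau|\rho_i$, that agrees with $\nu(\cdot-\tau)-\nu$ on polynomials of degree less than $2^i$. We may take $h_0=0$. Since $\rho_{i+1}\le2\rho_i$, the functions $\gamma_i=h_{i+1}-h_i$ have the stated properties. ∎

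**Lemma A.5 (Growth off the real line).** If $\deg p\le k$ and $|p(x)|\le e^{a|x|}$ on $\mathbb R$, then $\log|p(z)|\le C(1+aL|z|)$ on $\mathbb C$.

*Proof.* Rescale to $a=1$. Applying (P3) outside $[-k,k]$ gives
$$
\log|p(x)|\le\varphi(x):=3k\log(1+|x|/k)\qquad(x\in\mathbb R).
$$
The function $\varphi$ is subadditive and at most $3|x|$. The Poisson inequality therefore gives
$$
\log|p(x+iy)|\le3|x|+\frac{|y|}\pi\int\frac{\varphi(t)}{t^2+y^2}\,dt\le C|x+iy|+C|y|\log^+\frac k{|y|}.
$$
Finally, $|y|\log^+(k/|y|)\le|y|L+1$. ∎

**Lemma A.6 (Two shells).** There are $0\le\mu_-<\mu_+\le1$, depending on $k$, with $\Gamma=\mu_+-\mu_-\ge cL^{-2}$ and the following property. For $m\ge L^5$, put
$$
X_\pm=\big\{x\in\mathbb R^m:\ \big|\|x\|_1/m-\mu_\pm\big|\le\Gamma/10\big\}.
$$
No polynomial $q$ of degree at most $k$ satisfies $|q(0)|=1$, $|q(x)|\le\exp(L^{-9}\|x\|_1)$ on $\mathbb R^m$, and $\pm q\ge0$ on $X_\pm$.

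*Proof. Step 1: two laws.* Suppose $\deg p\le k$ and $||x|-p(x)|\le\epsilon e^{|x|}$ on $\mathbb R$, with $\epsilon\le1$. Lemma A.5, applied to $p/2$, bounds $p$ by a constant on $|z|\le2/L$. Hence $|p''|\le CL^2$ on $[-1/L,1/L]$. A second difference at zero gives $2x-12\epsilon\le CL^2x^2$ for $0<x\le1/L$. It follows that $\epsilon\ge cL^{-2}$.

By duality in $C_0(\mathbb R)$, there is a signed measure $\varsigma$ that annihilates polynomials of degree at most $k$, with
$$
\int e^{|x|}\,d|\varsigma|\le1,\qquad\int|x|\,d\varsigma\ge cL^{-2}.
$$
Complete its positive and negative parts to probability laws $p_\pm$ by adding equal atoms at zero. These laws share $k$ moments and satisfy $\int e^{|x|}dp_\pm\le2$. Put $\mu_\pm=\int|x|\,dp_\pm$.

*Step 2: a small polynomial.* Suppose $q$ exists. Let $\mathbb E_\pm$ denote expectation under $p_\pm^{\otimes m}$, and put
$$
h(z)=\mathbb E_+q(zx)=\mathbb E_-q(zx).
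$$
By Bernstein's inequality, $|\|x\|_1/m-\mu_\pm|\le\Gamma/20$ except with probability $2e^{-c\Gamma^2m}$. On this event, $zx\in X_\pm$ for every $z\in I=[1,1+\Gamma/40]$.

Jensen's inequality gives $\mathbb E_\pm q(zx)^2\le2^{4L^{-9}m}$ for $z\in I$. Apply Cauchy–Schwarz on the exceptional event. The sign condition on $X_+$ bounds $h$ from below, and the one on $X_-$ bounds it from above. Thus
$$
|h|\le2\exp(-cL^{-4}m)\qquad\text{on }I.
$$

*Step 3: extrapolation to zero.* Apply Lemma A.5 to $z\mapsto q(zx)$ and take expectations. This gives $|h(z)|\le e^N$ for $|z|\le L^3$, where $N=\lceil CL^{-5}m\rceil$. The degree-$N$ Taylor polynomial of $h$ is therefore within $(6/L^3)^N$ of $h$ on $I$. By (P3),
$$
1=|h(0)|\le(CL^2)^N\big[2\exp(-cL^{-4}m)+(6/L^3)^N\big].
$$
The right side tends to zero as $k\to\infty$, uniformly in $m\ge L^5$. This is a contradiction. ∎
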